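# Local power of the likelihood ratio test for translation mixtures with unbounded parameter: a general bound and a counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the likelihood ratio test (LRT) of a known density $f$ against $(1-\pi)f+\pi f(\cdot-t)$, $t\in\mathbb R$. We assume the smoothness and domination conditions of the bounded theory, under which the statistic diverges. For Gaussian $f$, Azaïs, Gassiat and Mercadier proved that the power against root-$n$ local alternatives tends to the level. We show that this does not extend to all such densities. We construct smooth densities, arbitrarily close to the Gaussian one, for which the unbounded LRT has the local power of a prescribed bounded LRT along a set of sample sizes of logarithmic density one. Along the same set, it can instead be made asymptotically most powerful against a prescribed contamination. The restriction on the sample sizes cannot be removed: without any further tail assumption, the power tends to the level along a subsequence, and along the whole sequence if the critical values are non-decreasing.

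**Keywords:** Likelihood ratio test, translation mixtures, unbounded parameter, local power, contiguity, coupling.

**Short title:** Local power of the unbounded LRT

## 1 Introduction

The behaviour of the LRT for mixtures depends strongly on whether the parameter set is bounded. Let $f$ be a known density on $\mathbb R$ and let $X_1,\dots,X_n$ be i.i.d. with density $g$. Consider the problem

$$(H_0):\ g=f\qquad\text{against}\qquad (H_1):\ g=(1-\pi)f+\pi f(\cdot-t),\quad 0\le\pi\le1,\ |t|\le T. \tag{1}$$

For finite $T$ and regular $f$, the LRT statistic has a limit distribution and the test detects alternatives at distance of order $n^{-1/2}$. See Gassiat (2002), Azaïs, Gassiat and Mercadier (2006), cited below as AGM, and Ekvall et al. (2026) for a recent general treatment. For $T=\infty$ and Gaussian $f$, the statistic diverges (Hartigan, 1985). Its null distribution was found by Bickel and Chernoff (1993) and Liu and Shao (2004).

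AGM established two results on the accompanying loss of power.

- If first $n\to\infty$ and then $T\to\infty$, the local power tends to the level (their Theorem 7). This requires five conditions (G) on the limiting Gaussian process, which their Corollary 1 derives from five conditions (H) on $f$.
- If $f$ is Gaussian, the same is true of the test with $T=\infty$ (their Theorem 8).

Hall and Stewart (2005) identified the separation rate $\sqrt{\log\log n/n}$ in the Gaussian model. Porter and Stewart (2020) and Shi and Drton (2024) compared the LRT in that model with higher criticism and with the split LRT. Battey et al. (2024) studied the null behaviour for a fixed heavy-tailed contaminant, where the largest observations play a leading role.

The two results of AGM suggest that the unbounded LRT has no local power for any translation family to which the bounded theory applies. We determine to what extent this is true. Under the conditions (CTM) of the bounded theory, we obtain the following.

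- **The suggested statement is false.** There are densities for which the unbounded statistic diverges, yet the test has the same local power as the bounded one, along a set of sample sizes of logarithmic density one. There are others for which it attains the Neyman–Pearson bound against a given contamination along that set. This is Theorem 3, in Section 4.
- **It is always true along a subsequence**, and it is true for all sample sizes if the critical values are non-decreasing. Moreover, the power statement in Theorem 7 of AGM needs neither (G) nor (H) for translation families. This is Corollary 1, in Section 3.
- **A counterexample must have irregular tails.** If the tails of $f$ are monotone, or satisfy condition (H2) of AGM, the local power is lost whatever the critical values. This is Theorem 2.

In particular, the limits in $n$ and in $T$ cannot be exchanged in general.

The bounds on the power use neither strong approximation nor an extreme value limit law. They come from a coupling, which shows that a local alternative affects the statistic less than removing $\delta\sqrt n$ observations does, for any $\delta>0$.

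In the counterexample, a diverging maximum has its fluctuations governed by an asymptotically Gaussian term. This recalls the result of Mittal and Ylvisaker (1975) on strongly dependent Gaussian processes. The mechanism here is different, since it relies on outlying observations and disappears in the Gaussian limit process.

Section 2 fixes the assumptions. The proofs are in Section 5.

### Practical interpretation

For Gaussian, Student or logistic densities, Theorem 2 supports the preference of AGM for a compact parameter set. The densities of Theorem 3 are built for the purpose and are not proposed as models for data. We make no claim about their moments. They show that divergence under the null hypothesis, even together with loss of power in the limiting Gaussian problem, does not imply loss of power for a test calibrated separately at each sample size.

## 2 Assumptions, local alternatives and the bounded case

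Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(f)$. Let $P$ be the distribution with density $f$, and $\mathbb P_0$ the distribution of the sample under $(H_0)$. Put

$$L_t=\frac{f(\cdot-t)}{f},\qquad \ell_n(\pi,t)=\sum_{i=1}^n\log\big(1-\pi+\pi L_t(X_i)\big).$$

The LRT statistic for (1) is $\lambda_n(T)=\sup\{\ell_n(\pi,t):0\le\pi\le1,\ |t|\le T\}$. We write $\lambda_n=\lambda_n(\infty)$.

We use the assumptions of AGM for translation mixtures, on every bounded interval.

**(CTM)**

- $f$ is positive and twice continuously differentiable.
- For every $T<\infty$, some $B_T\in L^2(f)$ bounds $L_t$ and $|f'(\cdot-t)|/f$ for $|t|\le T$, and bounds $|f''(\cdot-t)|/f$ for $t$ near $0$.

Under (CTM), $f'$ is integrable, so $f$ tends to $0$ at $\pm\infty$. For $t\ne0$ set

$$\sigma(t)=\|L_t-1\|,\qquad d_t=(L_t-1)/\sigma(t).$$

Let $Z$ be a separable centered Gaussian process with covariance $\langle d_s,d_t\rangle$.

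A *local alternative with direction $h$* is a sequence $\mathbb Q_n$ of distributions of $n$ i.i.d. observations with density $g_n=f(1+h_n/\sqrt n)$, where $h_n\to h$ in $L^2(f)$. This includes $\mathbb P_0$. It also includes the contiguous contaminations of AGM. For instance, $t=t_0\neq 0$ and $\sqrt n\,\pi_n\sigma(t_0)\to c$ give $h=c\,d_{t_0}$.

For a local alternative, $\sqrt n(\sqrt{g_n}-\sqrt f)\to h\sqrt f/2$ in $L^2(dx)$. Hence

$$\log \frac{d\mathbb Q_n}{d\mathbb P_0}=\frac1{\sqrt n}\sum_{i=1}^n h(X_i)-\frac{\|h\|^2}2+o_{\mathbb P_0}(1),$$

and $\mathbb Q_n$ and $\mathbb P_0$ are mutually contiguous (van der Vaart and Wellner, 1996, Lemma 3.10.11). The squared Hellinger distance is subadditive over products. Two local alternatives with directions $h$ and $h'$ therefore satisfy

$$\limsup_n d_{TV}(\mathbb Q_n,\mathbb Q'_n)\le\|h-h'\|/2. \tag{2}$$

We shall use Theorem 1 and Section 2.1.1 of AGM. Under (CTM) and $\mathbb P_0$, for $T<\infty$,

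$$2\lambda_n(T)\ \text{ converges in distribution to }\ \Big(\sup_{0<|t|\le T}Z(t)\Big)^2. \tag{3}$$

The supremum is almost surely finite and non-negative. Under their contiguous contaminations, the same holds with $Z(t)+\langle d_t,h\rangle$ in place of $Z(t)$.

## 3 Loss of power without assumptions on the tails

The first result compares two sample sizes. It says that the statistic computed from the slightly smaller sample is asymptotically stochastically larger, whichever local alternatives generate the two samples.

**Theorem 1** *Assume (CTM). Let $(\mathbb Q_n)$ and $(\mathbb Q'_n)$ be local alternatives. Let $n$ and $n'$ tend to infinity with $(n-n')/\sqrt n\to\delta\in(0,\infty)$. Then*

$$\lim_{T\to\infty}\ \limsup_{n}\ \sup_{T\le U\le\infty}\ \sup_{x\in\mathbb R}\Big\{\mathbb Q_n\big(\lambda_n(U)>x\big)-\mathbb Q'_{n'}\big(\lambda_{n'}(U)>x\big)\Big\}=0 .$$

In particular, with $m=\lfloor\delta\sqrt n\rfloor$ and uniformly in $x$,

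$$\mathbb P_0(\lambda_{n+m}>x)-o(1)\ \le\ \mathbb Q_n(\lambda_n>x)\ \le\ \mathbb P_0(\lambda_{n-m}>x)+o(1). \tag{4}$$

**Corollary 1** *Assume (CTM) and let $0<\alpha<1$.*

*(i) If $\lim_n\mathbb P_0(\lambda_n(T)>c_T)=\alpha$ for each finite $T$, then for every local alternative*

$$\lim_{T\to\infty}\limsup_n\big|\mathbb Q_n(\lambda_n(T)>c_T)-\alpha\big|=0 .$$

*(ii) If $\mathbb P_0(\lambda_n>c_n)\to\alpha$ and $(c_n)$ is non-decreasing, then $\mathbb Q_n(\lambda_n>c_n)\to\alpha$ for every local alternative.*

*(iii) If $\mathbb P_0(\lambda_n>c_n)\to\alpha$, there is a subsequence, the same for all local alternatives, along which $\mathbb Q_n(\lambda_n>c_n)\to\alpha$.*

The critical values in Theorem 8 of AGM are increasing, so (ii) contains its power statement.

To allow arbitrary critical values at all sample sizes, we introduce the following assumption.

**(RT)** At least one of the following holds:

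- $f$ is monotone on $(-\infty,-R_0]$ and on $[R_0,\infty)$ for some $R_0$;
- $f(x+t)/f(t)\to1$ as $t\to\pm\infty$, for every $x$. This is (H2) of AGM.

**Theorem 2** *Assume (CTM) and (RT). For every local alternative,*

$$\sup_x\big|\mathbb Q_n(\lambda_n>x)-\mathbb P_0(\lambda_n>x)\big|\to0 .$$

**Remark.** These results concern power only. Unlike Theorems 7 and 8 of AGM, they do not provide a null limit distribution.

## 4 Translation families for which the unbounded LRT keeps its power

Define the set of sample sizes

$$\mathcal N=\mathbb N\cap\bigcup_{k\ge3}\Big[k!\,\log k,\ \frac{(k+1)!}{\log k}\Big].$$

The gap around $k!$ contributes $2\log\log k+o(1)$ to the harmonic series, whereas $\log k!\sim k\log k$. Thus $\mathcal N$ has logarithmic density one:

$$\frac1{\log x}\sum_{n\in\mathcal N,\ n\le x}\frac1n\to1 .$$

Let $\Theta\subset\mathbb R$ be compact, with $\Theta^*=\Theta\setminus\{0\}$ non-empty. The supremum score statistic on $\Theta$ is

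$$S_n=\sup_{t\in\Theta^*}\frac1{\sqrt n}\sum_{i=1}^n d_t(X_i).$$

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function.

**Theorem 3** *For every such $\Theta$ and every $\varepsilon_0>0$, there is a $C^\infty$ density $f$ satisfying (CTM), with*

$$\int|f-\varphi|\le\varepsilon_0,\qquad \max_{j\le2}\ \sup|f^{(j)}-\varphi^{(j)}|\le\varepsilon_0,$$

*for which the following holds. The statistic $\lambda_n$ tends to infinity in $\mathbb P_0$-probability, and there are constants $a_n$ and $b_n>0$ such that*

$$\frac{\lambda_n-a_n}{b_n}=S_n+o_{\mathbb P_0}(1)\qquad\text{as } n\to\infty\text{ in }\mathcal N. \tag{5}$$

*For $0<\alpha<1$, there exist critical values with $\mathbb P_0(\lambda_n>c_n)\to\alpha$ along $\mathcal N$. For any such values and any local alternative with direction $h$,*

$$\lim_{n\in\mathcal N}\mathbb Q_n(\lambda_n>c_n)=\mathbb P\Big(\sup_{t\in\Theta^*}\big(Z(t)+\langle d_t,h\rangle\big)>q_\alpha\Big), \tag{6}$$

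*where $\mathbb P(\sup_{\Theta^*}Z>q_\alpha)=\alpha$.*

**Remarks:**

- For $\Theta=[-T,T]$, the right side of (6) is the limiting power that AGM found for the LRT on $[-T,T]$. Along $\mathcal N$, removing the bound on $t$ then costs no local power.
- For $\Theta=\{t_0\}$ and $h=c\,d_{t_0}$ with $c>0$, it equals $\Phi(c-\Phi^{-1}(1-\alpha))$, the Neyman–Pearson bound. With $\alpha=0.05$ and $c=3$ this is about $0.91$. For the same density, the iterated limit in Corollary 1(i) is $0.05$.
- No density satisfying (CTM) can satisfy (5) along all the integers. Otherwise (6) would hold along all the integers, which contradicts Corollary 1(iii) for $h=c\,d_{t_0}$ with $t_0\in\Theta^*$ and $c$ large.

The idea of the construction is as follows. Far to the right, we add to the density many narrow plateaus of equal and very small height. An observation on a plateau makes the likelihood ratio very large, and determines $t$ as the shift that carries the mode onto that observation. All the occupied plateaus give almost exactly the same value.

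To break the tie, we place a faint copy of a contaminated density at the opposite position on the left. We call it an *echo*. The shift that carries the mode onto the outlier also carries the echo onto the bulk of the sample. The size of $\lambda_n$ then comes from the outlier, but its fluctuations come from a score statistic of the bulk. This is repeated at infinitely many scales.

## 5 Proofs

### 5.1 Location of the maximum

**Lemma 1** *Assume (CTM).*

*(a) For every $x$, $\lim_{T\to\infty}\limsup_n\mathbb P_0(\lambda_n(T)\le x)=0$. In particular $\lambda_n\to\infty$ in probability.*

*(b) Let $K$ be a compact interval with $P(K^c)\le1/5$. Let $T_0$ be such that $L_t\le1/4$ on $K$ for $|t|>T_0$. Let $E_{n,T}$ be the event that*

$$\lambda_n(U)=\sup\{\ell_n(\pi,t):0\le \pi\le1/2,\ T_0<|t|\le U\}\quad\text{for all }U\in[T,\infty].$$

*Then $\lim_{T\to\infty}\liminf_n\mathbb Q_n(E_{n,T})=1$ for every local alternative.*

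*Proof.* (a) By the Cauchy–Schwarz inequality,

$$1+\sigma(t)^2\ge\Big(\int_{-1}^1f\Big)^2\Big/\int_{t-1}^{t+1}f\ \longrightarrow\ \infty\qquad (t\to\infty).$$

For bounded $\psi$ we have $|\langle d_t,\psi\rangle|\le2\sup|\psi|/\sigma(t)$. Hence the unit vectors $d_t$ tend weakly to $0$, and we can choose $t_1,t_2,\dots$ with $\langle d_{t_i},d_{t_j}\rangle\le1/2$ for $i\ne j$.

Compare $(Z(t_i))$ with $((\zeta_0+\zeta_i)/\sqrt2)$, where the $\zeta_i$ are independent standard Gaussian variables. Slepian's inequality gives $\sup_iZ(t_i)=\infty$ almost surely. Now apply (3).

(b) The sequence $\lambda_n(T_0)$ is tight by (3). By (a) and contiguity,

$$\lim_{T\to\infty}\limsup_n\mathbb Q_n\big(\lambda_n(T)\le\lambda_n(T_0)\big)=0 .$$

Outside this event, the values $|t|\le T_0$ can be discarded for all $U\ge T$.

With probability tending to one, at most $n/4$ observations lie outside $K$. Then, for all $|t|>T_0$,

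$$\partial_\pi\ell_n(\tfrac12,t)=2\sum_i\frac{L_t(X_i)-1}{L_t(X_i)+1}\le2\Big(\frac n4-\frac35\cdot\frac{3n}4\Big)<0 .$$

By concavity in $\pi$, the values $\pi>1/2$ can also be discarded. ∎

### 5.2 Proof of Theorem 1

Fix $\varepsilon\in(0,1)$. Bounded, compactly supported, centered functions are dense among the centered functions of $L^2(f)$. By (2), at a total cost of $\varepsilon+o(1)$, we may assume that the two samples have densities $f(1+h/\sqrt n)$ and $f(1+h'/\sqrt{n'})$, with $h$ and $h'$ of this kind.

Choose a compact interval $K$ containing both supports, with $p=P(K^c)\le\min(1/5,\varepsilon^2/\delta^2)$. The statistics are symmetric in the observations, so we may couple the samples without regard to order.

⋆ *Observations outside $K$.* Their numbers have laws $\mathrm{Bin}(n,p)$ and $\mathrm{Bin}(n',p)$. By unimodality of the binomial law,

$$d_{TV}\big(\mathrm{Bin}(l+1,p),\mathrm{Bin}(l,p)\big)=p\max_j\mathbb P\big(\mathrm{Bin}(l,p)=j\big),$$

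which is at most $\sqrt{p/l}$ for large $l$. Sum over $n'\le l<n$. The two numbers can thus be made equal outside an event of probability at most $\delta\sqrt p+o(1)\le\varepsilon+o(1)$. When they are equal, we use the same observations outside $K$ in both samples. This is possible because both densities equal $f$ there.

⋆ *Observations in $K$.* The first sample now has $n-n'$ more of these than the second. The two conditional laws on $K$ are within $C/\sqrt n$ in total variation, for some constant $C$. Pair each observation of the second sample with one of the first, using a maximal coupling. The number $D$ of unequal pairs is at most $C\sqrt n/\varepsilon$, outside an event of probability at most $\varepsilon$.

⋆ *Comparison.* Choose $0<\rho\le1/4$ with $4\rho C/\varepsilon<\delta$. Since $f$ vanishes at infinity, there is $T_0$ such that $L_t\le\rho$ on $K$ for $|t|>T_0$. For such $t$, for $\pi\le1/2$ and for $x\in K$,

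$$0\le\log\big(1-\pi+\pi L_t(x)\big)-\log(1-\pi)\le2\pi\rho,\qquad \log\big(1-\pi+\pi L_t(x)\big)\le-\pi/2 .$$

Mark the second sample by a prime. Outside the two exceptional events and for large $n$, we obtain simultaneously for all these $(\pi,t)$

$$\ell_n(\pi,t)-\ell'_{n'}(\pi,t)\le2\pi\rho D-\frac\pi2(n-n')\le0 .$$

If $E_{n,T}$ also holds for the first sample, then $\lambda_n(U)\le\lambda'_{n'}(U)$ for all $U\ge T$. By Lemma 1, the limit in the theorem is at most $3\varepsilon$. It is non-negative, as one sees by taking $x<0$. ∎

### 5.3 Proof of Corollary 1

Let $m=\lfloor\sqrt n\rfloor$.

(i) Apply Theorem 1 with $U=T$ and $x=c_T$ to the pairs $(n,n-m)$ and $(n+m,n)$. For fixed $T$, both probabilities $\mathbb P_0(\lambda_{n\pm m}(T)>c_T)$ tend to $\alpha$.

(ii) Take $x=c_n$ in (4) and use $c_{n-m}\le c_n\le c_{n+m}$.

(iii) Lemma 1(a) and $\alpha<1$ force $c_n\to\infty$. Hence there are infinitely many $j$ for which

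$$x_j:=c_{(j+1)^2}\ge\max\big(c_{j^2},c_{(j-1)^2}\big).$$

Along these $j$, two applications of Theorem 1 with $\delta=2$ give

$$\begin{aligned}\alpha+o(1)=\mathbb P_0(\lambda_{(j+1)^2}>x_j)&\le\mathbb Q_{j^2}(\lambda_{j^2}>x_j)+o(1)\\&\le\mathbb P_0(\lambda_{(j-1)^2}>x_j)+o(1)\le\alpha+o(1).\end{aligned}$$

So $\mathbb Q_{j^2}(\lambda_{j^2}>x_j)\to\alpha$. The case $\mathbb Q_n=\mathbb P_0$ shows that $\mathbb P_0(c_{j^2}<\lambda_{j^2}\le x_j)\to0$. By contiguity, $x_j$ may then be replaced by $c_{j^2}$ under every local alternative. ∎

### 5.4 Proof of Theorem 2

By symmetry, it suffices to prove for any two local alternatives that

$$\limsup_n\ \sup_x\{\mathbb Q_n(\lambda_n>x)-\mathbb Q'_n(\lambda_n>x)\}\le0 .$$

As in Section 5.2, we may take the densities to be $f(1+h/\sqrt n)$ and $f(1+h'/\sqrt n)$. Here $h$ and $h'$ are bounded and vanish outside $K=[-R,R]$, and $P(K^c)\le1/5$.

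Fix $\varepsilon\in(0,1)$. For $y>R$ put $V_+=[y,y+1]$, $V_-=-V_+$ and $V=V_+\cup V_-$. Set

$$\kappa=\frac{\varepsilon}{\sqrt{P(V)}},\qquad h''=h'+\kappa\Big(\mathbf 1_V-\frac{P(V)}{P(K)}\mathbf 1_K\Big).$$

Then $\|h''-h'\|\le2\varepsilon$. By (2), replacing $h'$ by $h''$ costs at most $\varepsilon+o(1)$.

Couple $X_i\sim f(1+h/\sqrt n)$ and $X_i''\sim f(1+h''/\sqrt n)$ maximally, independently over $i$. They differ with probability at most $C/\sqrt n$, where $C$ does not depend on $y$. When they differ, $X_i\in K$. On $V$ we have $\mathbb P(X_i\ne X''_i,\ X''_i\in dx)=\kappa f(x)\,dx/\sqrt n$.

Consequently the sums

$$\Sigma_\pm=\sum_{i:\ X_i\ne X_i'',\ X_i''\in V_\pm}\frac1{f(X_i'')}$$

have mean $\kappa\sqrt n$ and variance $O(\sqrt n)$. With probability tending to one, both are at least $\kappa\sqrt n/2$, and the number $D$ of unequal pairs is at most $2C\sqrt n$. Fix $y$ so large that $\kappa\ge16C/\min_Kf$.

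By (RT), for $\pm t$ large enough,

$$M_t:=\sup_Kf(\cdot-t)\le2\inf_{V_\pm}f(\cdot-t).$$

For monotone tails this is immediate. Under (H2) it holds because the convergence in (H2) is automatically locally uniform in $x$ (Bingham et al., 1987, Theorem 1.2.1). Choose $T_0$ so that for $|t|>T_0$ this inequality holds and $L_t\le1/4$ on $K\cup V$.

Let $\pi\le1/2$ and $s=\pi/(1-\pi)\le1$. Then $\ell_n(\pi,t)=n\log(1-\pi)+\sum_i\log(1+sL_t(X_i))$, and the terms of the last sum are non-negative. Since $u/2\le\log(1+u)\le u$ on $[0,1]$, we get for $\pm t>T_0$

$$\ell''_n(\pi,t)-\ell_n(\pi,t)\ge sM_t\Big(\frac{\Sigma_\pm}4-\frac D{\min_Kf}\Big)\ge0 .$$

By Lemma 1(b), $\lambda_n\le\lambda_n''$ with probability tending to one. Let $\varepsilon\to0$. ∎

### 5.5 A deterministic expansion

Let $G,\beta,e_1,\dots,e_r$ be positive continuous functions tending to $0$ at $\pm\infty$. Assume that $G$ has a unique maximizer $\theta$, that $\beta\le1$, and that $\beta=1$ on $[-w,w]$. Extend $(e_m)$ periodically in $m$. Fix $N\ge2$ and $R>0$.

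For an integer $M$ and positive numbers $\eta,\varepsilon,A$, put $z_m=(2m-1)A$ and

$$F^\sharp(x)=G(x)+\eta\sum_{m=1}^M\beta(x-z_m)+\varepsilon\sum_{m=1}^Me_m(x+z_m-\theta). \tag{7}$$

The first sum contains the plateaus and the second the echoes.

Call $(x_1,\dots,x_n)$ *admissible* if $2\le n\le N$ and the indices split into sets $I$ and $J\ne\emptyset$ such that:

- $|x_i|\le R$ for $i\in I$;
- $x_j=z_{m_j}+\tau_j$ for $j\in J$, with $|\tau_j|\le w$ and distinct $m_j\in\{1,\dots,M\}$.

For such a sample and $j\in J$, set

$$Y_j=\sum_{i\in I}\frac{e_{m_j}(x_i-\tau_j)}{G(x_i)} .$$

**Lemma 2** *There is $\eta_0>0$ with the following property. Fix $\eta<\eta_0$ and $M$. For every small enough $\varepsilon$, there are positive numbers $u_n,v_n$ $(2\le n\le N)$, $A_0$ and $\xi$ such that*

$$\Big|\sup_{\pi\in[0,1],\,t\in\mathbb R}\ \prod_{i=1}^n\Big(1-\pi+\pi\frac{F(x_i-t)}{F(x_i)}\Big)-v_n-u_n\max_{j\in J}Y_j\Big|\le u_n \tag{8}$$

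*whenever $A\ge A_0$, $F^\sharp\le F\le F^\sharp+\xi$ and the sample is admissible.*

*Proof.* Put $G_*=\min_{[-R,R]}G$, $C_0=2G(\theta)/G_*$ and $\eta_0=G(\theta)/(3NC_0^N)$. We consider only $\varepsilon$ with $\varepsilon\max_m\sup e_m\le\min(\eta,G_*)$. All estimates below are uniform over admissible samples.

⋆ *A limiting problem, which does not involve $A$.* For $j\in J$ and $s\in\mathbb R$, let $y_{ij}(s)=e_{m_j}(x_i-\tau_j+s-\theta)/G(x_i)$ and

$$H_j(\pi,s)=\Big(1-\pi+\pi\frac{G(s)}\eta\Big)(1-\pi)^{|J|-1}\prod_{i\in I}\big(1-\pi+\pi\varepsilon y_{ij}(s)\big).$$

The functions $y_{ij}$ are uniformly bounded and equicontinuous. Uniformly in $(\pi,s)$,

$$H_j=\Psi+\varepsilon\Psi_1\sum_{i\in I}y_{ij}(s)+O(\varepsilon^2),$$

where

$$\Psi=\Big(1-\pi+\pi\frac{G(s)}\eta\Big)(1-\pi)^{n-1},\qquad \Psi_1=\Big(1-\pi+\pi\frac{G(s)}\eta\Big)\pi(1-\pi)^{n-2}.$$

The function $\Psi$ has the unique maximizer $(\pi^*,\theta)$, where

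$$\pi^*=\frac{G(\theta)/\eta-n}{n\,(G(\theta)/\eta-1)}\in(0,1).$$

Its maximum $v_n$ satisfies

$$v_n\ge\Psi(1/n,\theta)\ge\frac{G(\theta)}{3N\eta}>C_0^N. \tag{9}$$

We have $\Psi\le H_j$ everywhere. We also have $H_j\le1$ whenever $G(s)\le\eta$, hence for all $s$ outside a fixed compact set. By compactness, the maximizers of $H_j$ tend to $(\pi^*,\theta)$ as $\varepsilon\to0$.

Evaluate $H_j$ at $(\pi^*,\theta)$ for a lower bound, and use $\Psi\le v_n$ at a maximizer of $H_j$ for an upper bound. This gives

$$\sup H_j=v_n+u_nY_j+o(\varepsilon),\qquad u_n=\varepsilon\Psi_1(\pi^*,\theta).$$

Fix $\varepsilon$ small enough for the remainder to be at most $u_n/2$ in absolute value, for all $2\le n\le N$.

⋆ *Convergence to the limiting problem.* Let $A\to\infty$ and $\xi\to0$. The terms of (7) are centered at $0$ and at the points $\pm z_m$, which are odd multiples of $A$. Each term is $o(1)$ at distance at least $A/3$ from its center. Thus $F(x_i)=G(x_i)+o(1)$ for $i\in I$, and $F(x_j)=\eta+o(1)$ for $j\in J$.

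Suppose first that $t=x_j-s$ for some $j\in J$ and $|s|\le A/2$. Uniformly in $s$, we have the following.

- For the index $j$ itself, $F(x_j-t)=G(s)+o(1)$.
- For $l\in J\setminus\{j\}$, the point $x_l-t$ lies within $A/2+2w$ of a non-zero even multiple of $A$. Hence $F(x_l-t)=o(1)$.
- For $i\in I$, we have $x_i-t=-z_{m_j}+x_i-\tau_j+s$. Hence $F(x_i-t)=\varepsilon G(x_i)y_{ij}(s)+o(1)$.

The product in (8) is therefore $H_j(\pi,s)+o(1)$. Its supremum over these $t$ is $\max_j\sup H_j+o(1)$, which is at least $v_n-o(1)$.

Suppose next that $|x_j-t|>A/2$ for all $j\in J$. Then $F(x_j-t)\le\eta+o(1)$ for these $j$, and $F\le G(\theta)+o(1)$ everywhere. Eventually each factor is at most $C_0$, so the product is at most $C_0^N$. By (9), these $t$ do not contribute to the supremum.

It remains to choose $A_0$ and $\xi$ so that the error of this second step is at most $u_n/2$. ∎

### 5.6 Proof of Theorem 3

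For a positive $C^2$ function $g$, define

$$\Gamma_T[g](x)=\max_{j\le2}\ \sup_{|t|\le T}\frac{g^{(j)}(x-t)^2}{g(x)} .$$

This operation is positively homogeneous of degree one and commutes with translations. By the Cauchy–Schwarz inequality it is subadditive:

$$\Gamma_T\Big[\sum_l g_l\Big]\le\sum_l\Gamma_T[g_l] \tag{10}$$

for sums that can be differentiated twice term by term. If $\Gamma_T[f]$ is integrable for all $T$, then (CTM) holds with $B_T=(\Gamma_T[f]/f)^{1/2}$. The function $\Gamma_T[\varphi]$ is integrable.

⋆ *The plateaus.* Let $w_k=k^{-2}$ and $\gamma_k=k^{-4}$. Take a smooth $\chi_k:\mathbb R\to[0,1]$, equal to $1$ for $|x|\le w_k$ and to $0$ for $|x|\ge w_k+\gamma_k$, with $|\chi_k^{(j)}|\le C\gamma_k^{-j}$ for $j=1,2$. Put

$$\beta_k=\chi_k+\gamma_k(1-\chi_k)\varphi .$$

Then $\gamma_k\varphi\le\beta_k\le1$. For $j\le2$ and $k\ge2$, we also have $|\beta_k^{(j)}|\le C\gamma_k^{-2}\mathbf 1_{[-1,1]}+\gamma_k|\varphi^{(j)}|$. Therefore

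$$\int\beta_k\ge2w_k,\qquad\int_{|x|>w_k}\beta_k\le3\gamma_k,\qquad\int\Gamma_T[\beta_k]\le C_T\gamma_k^{-5}. \tag{11}$$

⋆ *Construction of $f$.* Take $k_0$ large. Choose non-empty finite sets $\Theta_{k_0}\subset\Theta_{k_0+1}\subset\dots\subset\Theta^*$ with dense union, such that $|\Theta_k|\le\sqrt{\log k}$ and $|t|\ge1/k$ on $\Theta_k$.

Put $F_{k_0-1}=\varphi$. Choose $\xi_{k_0-1}>0$ so small that every function within $\xi_{k_0-1}$ of $\varphi$ in the uniform $C^2$ norm has a unique maximizer. This is possible because such a function is strictly concave on $[-1/2,1/2]$, and is smaller outside that interval than at $0$.

Given $G=F_{k-1}$, define

$$\sigma_k(t)^2=\int\frac{(G(x-t)-G(x))^2}{G(x)}\,dx,\qquad\delta_k=\min_{t\in\Theta_k}\sigma_k(t)>0 .$$

For $t\in\Theta_k$, the echo of type $t$ is

$$e^t=(1-\rho_t)G+\rho_tG(\cdot-t),\qquad\rho_t=\delta_k/\sigma_k(t)\in(0,1].$$

Apply Lemma 2 with these echoes, with $\beta=\beta_k$, $w=w_k$ and $N=(k+1)!$, and with $R$ such that $N\int_{|x|>R}G\le1/k$. Choose the remaining parameters in the following order.

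1. Take $M\ge kN^2$ to be a multiple of $|\Theta_k|$, so large that $\eta=(k!\,M\int\beta_k)^{-1}<\eta_0$. The plateaus have total mass $1/k!$.
2. Take $\varepsilon$ small enough for Lemma 2, and such that the total mass $\varepsilon M\int G$ of the echoes is at most $1/(k+1)!$.
3. Take $A\ge A_0$.

Set $F_k=F^\sharp$, and let $\xi_k$ be the number $\xi$ of Lemma 2. We require in addition that

$$\max_{j\le k}\ \sup\big|(F_k-F_{k-1})^{(j)}\big|\le2^{-k}\min_{l<k}\xi_l . \tag{12}$$

All the functions involved are Schwartz functions. As $A\to\infty$, the upper limit of the left side of (12) is thus at most $\max(\eta\|\beta_k\|_{C^k},\varepsilon\|G\|_{C^k})$. So (12) is obtained by taking $M$ large, then $\varepsilon$ small, then $A$ large. It ensures that $F_k$ has a unique maximizer, and the induction continues.

By (12), $F=\lim F_k$ is $C^\infty$, all derivatives converge uniformly, and

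$$F_k\le F\le F_k+\xi_k. \tag{13}$$

Its mass $\mu$ satisfies $1\le\mu\le1+2\sum_{k\ge k_0}1/k!\le2$. Set $f=F/\mu$. It is as close to $\varphi$ as required if $k_0$ is large and $\xi_{k_0-1}$ is small.

⋆ *Verification of (CTM).* Let $s_k=\int\Gamma_T[\varphi]+\sum_{l=k_0}^k\int\Gamma_T[F_l-F_{l-1}]$. By (10) and (11),

$$s_k\le\Big(1+\frac1{(k+1)!}\Big)s_{k-1}+C_T\frac{k^{22}}{k!} .$$

Hence $(s_k)$ is bounded, and

$$\overline\Gamma_T=\Gamma_T[\varphi]+\sum_{l\ge k_0}\Gamma_T[F_l-F_{l-1}]$$

is integrable. It dominates $\Gamma_T[F]$ and every $\Gamma_T[F_k]$. Thus $f$ satisfies (CTM), and $\lambda_n\to\infty$ by Lemma 1.

⋆ *The sample is admissible.* Let $k!\log k\le n\le(k+1)!/\log k$, and use the notation of stage $k$. Generate each observation by first choosing a term of $F$ with probability proportional to its mass. Let $I$ be the set of observations drawn from $G=F_{k-1}$, and $J$ the set drawn from the plateaus of stage $k$. The *type* of plateau $m$ is the type of the echo $e_m$.

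Union bounds give the following estimates.

| Event | Probability at most |
|---|---|
| Some observation is in neither $I$ nor $J$ | $5/\log k$ |
| Some observation in $I$ lies outside $[-R,R]$ | $1/k$ |
| Some observation in $J$ misses the flat part of its plateau | $(n/k!)\,3\gamma_k/(2w_k)=O(1/k)$ |
| Two observations come from the same plateau | $n^2/M\le1/k$ |
| Some type in $\Theta_k$ has no observation | $\sqrt{\log k}\,\exp(-\tfrac12\sqrt{\log k})$ |

With probability tending to one, the sample is therefore admissible and every type occurs. By (13) and Lemma 2, we then have

$$\big|e^{\lambda_n}-v_n-u_n\max_{j\in J}Y_j\big|\le u_n. \tag{14}$$

Also $\mathbb E|J|\le k+1$, so $n-|I|=O_{\mathbb P_0}(k)$.

⋆ *Replacing $G$ by $F$.* Fix $T$ with $\Theta\subset[-T+1,T-1]$. For $|t|\le T$, set

$$W_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\big(L_t(X_i)-1\big),\qquad \widetilde W_n(t)=\frac1{\sqrt n}\sum_{i\in I}\Big(\frac{G(X_i-t)}{G(X_i)}-1\Big).$$

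Both vanish at $0$. Their first two derivatives are normalized sums of $n$ i.i.d. centered variables. For $j=1,2$, the quantity $\mu\,\mathbb E\big(\widetilde W_n^{(j)}(t)-W_n^{(j)}(t)\big)^2$ thus equals

$$\int\Big[\frac{G^{(j)}(x-t)^2}{G(x)}-2\frac{G^{(j)}(x-t)F^{(j)}(x-t)}{F(x)}+\frac{F^{(j)}(x-t)^2}{F(x)}\Big]dx .$$

This depends on $k$ but not on $n$. The integrand tends pointwise to $0$ as $k\to\infty$. Since $G\le F$, its absolute value is at most $4\overline\Gamma_T$.

Use dominated convergence and the inequality $\sup\psi^2\le C_T\int_{-T}^T(\psi^2+\psi'^2)$, valid for $\psi\in C^1[-T,T]$. Uniformly in the number of observations, we obtain as $k\to\infty$

$$\mathbb E\sup_{[-T,T]}\big|\widetilde W_n'-W_n'\big|^2\to0,\qquad \mathbb E\sup_{[-T,T]}|W_n'|^2+\mathbb E\int_{-T}^T|W_n''|^2=O(1). \tag{15}$$

Hence $\widetilde W_n(t)-W_n(t)=|t|\,o_{\mathbb P_0}(1)$ uniformly in $t$. Applied with a single observation, (15) also gives $\sigma_k(t)/\sqrt\mu-\sigma(t)=|t|\,o(1)$ uniformly in $t$.

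The function $\sigma(t)/|t|$ extends to a positive continuous function on $[-T,T]$, with value $\|f'/f\|$ at $0$. It follows that, for some constants $c,C>0$ and large $k$,

$$\frac ck\le\delta_k\le C,\qquad \sup_{0<|t|\le T}\Big|\frac{\sqrt\mu\,\widetilde W_n(t)}{\sigma_k(t)}-\frac{W_n(t)}{\sigma(t)}\Big|=o_{\mathbb P_0}(1). \tag{16}$$

Moreover, $W_n(t)/t=\int_0^1W_n'(st)\,ds$. By (15), its supremum norm and its Hölder constant of order $1/2$ are bounded in probability. Thus $W_n/\sigma$ is asymptotically uniformly equicontinuous on each of $[-T,0)$ and $(0,T]$. It therefore converges in distribution to $Z$ in the uniform norm. Since the sets $\Theta_k$ increase to a dense subset of $\Theta^*$, we also get

$$\max_{t\in\Theta_k}\frac{W_n(t)}{\sigma(t)}=S_n+o_{\mathbb P_0}(1). \tag{17}$$

⋆ *Proof of (5).* If observation $j\in J$ has type $t$, then

$$Y_j=|I|+\sqrt n\,\Big[(1-\rho_t)\widetilde W_n(\tau_j)+\rho_t\widetilde W_n(t+\tau_j)\Big].$$

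The bracket differs from $\rho_t\widetilde W_n(t)=\delta_k\widetilde W_n(t)/\sigma_k(t)$ by at most $w_k\sup|\widetilde W_n'|$. By (16), $w_k/\delta_k\to0$ and $k/(\delta_k\sqrt n)\to0$. Every type occurs with probability tending to one, so (15), (16) and (17) yield

$$\max_{j\in J}Y_j=n+\delta_k\sqrt{n/\mu}\,\big(S_n+o_{\mathbb P_0}(1)\big).$$

Define

$$a_n=\log(v_n+nu_n),\qquad b_n=\frac{u_n\delta_k\sqrt{n/\mu}}{v_n+nu_n}=O(n^{-1/2}).$$

The error $u_n$ in (14) is negligible because $\delta_k\sqrt n\to\infty$. Therefore

$$e^{\lambda_n-a_n}=1+b_n\big(S_n+o_{\mathbb P_0}(1)\big).$$

Since $S_n$ is tight and $b_n\to0$, taking logarithms proves (5).

⋆ *Proof of (6).* Under $\mathbb P_0$, $S_n$ converges in distribution to $S=\sup_{\Theta^*}Z$. An almost surely finite supremum of a separable centered Gaussian process with unit variances has no atom (Chernozhukov et al., 2014, Theorem 2.1). So $q_\alpha$ exists, and $c_n=a_n+b_nq_\alpha$ has asymptotic level $\alpha$ along $\mathcal N$.

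Let $(c_n)$ be any sequence with this level. By (5) and the uniform convergence of the distribution functions, $\mathbb P(S>(c_n-a_n)/b_n)\to\alpha$. Hence the symmetric difference of $\{\lambda_n>c_n\}$ and $\{S_n>q_\alpha\}$ has probability tending to $0$ under $\mathbb P_0$. By contiguity, the same holds under $\mathbb Q_n$.

Finally, by Le Cam's third lemma, $S_n$ converges under $\mathbb Q_n$ to $\sup_{\Theta^*}(Z(t)+\langle d_t,h\rangle)$. This limit law is absolutely continuous with respect to that of $S$, so it has no atom at $q_\alpha$. This proves (6). ∎

## References

Azaïs, J.-M., Gassiat, É. and Mercadier, C. (2006), Asymptotic distribution and local power of the log-likelihood ratio test for mixtures: bounded and unbounded cases, *Bernoulli*, **12**(5), 775–799. Statements and assumptions are numbered here as in the preprint of September 20, 2004.

Battey, H., McCullagh, P. and Xiang, D. (2024), Non-standard boundary behaviour in two-component mixture models, arXiv:2407.20162.

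Bickel, P. and Chernoff, H. (1993), Asymptotic distribution of the likelihood ratio statistic in a prototypical non regular problem, *Statistics and Probability: A Raghu Raj Bahadur Festschrift*, 83–96, Wiley Eastern.

Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987), *Regular Variation*, Cambridge University Press.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014), Anti-concentration and honest, adaptive confidence bands, *Ann. Statist.*, **42**(5), 1787–1818.

Ekvall, K.O., Hössjer, O., Bottai, M. and Albin, J.M.P. (2026), Asymptotics for likelihood ratio tests of boundary points with singular information and unidentifiable nuisance parameters, arXiv:2605.08471.

Gassiat, É. (2002), Likelihood ratio inequalities with applications to various mixtures, *Ann. Inst. H. Poincaré Probab. Statist.*, **38**(6), 897–906.

Hall, P. and Stewart, M. (2005), Theoretical analysis of power in a two-component normal mixture model, *J. Statist. Plann. Inference*, **134**, 158–179.

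Hartigan, J.A. (1985), A failure of likelihood asymptotics for normal mixtures, *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II, 807–810, Wadsworth.

Liu, X. and Shao, Y. (2004), Asymptotics for the likelihood ratio test in a two-component normal mixture model, *J. Statist. Plann. Inference*, **123**(1), 61–81.

Mittal, Y. and Ylvisaker, D. (1975), Limit distributions for the maxima of stationary Gaussian processes, *Stochastic Process. Appl.*, **3**, 1–18.

Porter, T. and Stewart, M. (2020), Beyond HC: more sensitive tests for rare/weak alternatives, *Ann. Statist.*, **48**(4), 2230–2252.

Shi, H. and Drton, M. (2024), On universal inference in Gaussian mixture models, arXiv:2407.19361.

van der Vaart, A.W. and Wellner, J.A. (1996), *Weak Convergence and Empirical Processes*, Springer.
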